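# Signal Injection-based Position Estimation in Interior Permanent Magnet Synchronous Motors with an Unknown Monotone Dead-Time Characteristic: Sharp Amplitude Threshold and Optimal Order of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known accuracy guarantees for position estimation via signal injection suppose that the motor receives the commanded voltage. Inverter dead time adds an error that is unknown, may be discontinuous in the current, and can be as large as the injected signal. We consider the unsaturated interior permanent magnet synchronous motor (IPMSM) with bounded current, speed and acceleration, and a bounded Lipschitz control voltage. The error of each inverter leg is an arbitrary nondecreasing function of its phase current, bounded by $V_d$. We prove three results.

(i) With a single injected sinusoid of any fixed amplitude, no estimator has a worst-case error that vanishes with the injection period $\varepsilon$.

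(ii) If the amplitude per leg exceeds $V_d$ by any margin, an open-loop injection and a least-squares estimator recover the position modulo $\pi$ and both inductances with error $\mathcal O(\varepsilon^{2/3})$. The bound is uniform over all characteristics, and no calibration is needed. Pulsating along the three phase axes in turn suffices when the rms value per leg exceeds $2V_d$.

(iii) No method has a nontrivial guarantee at amplitude $V_d$ or below. If the bounds allow fast current transients, no open-loop injection of time scale $\varepsilon$ improves the exponent $2/3$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $i,\ \lambda$ | Stator current and flux in the stationary frame |
| $v^C,\ v^h,\ w$ | Control voltage, injected voltage, inverter error |
| $\theta$ | Electrical rotor angle |
| $R_s,\ \Phi,\ L_d,\ L_q$ | Resistance, magnet flux, inductances |
| $f_k,\ V_d$ | Error characteristic of leg $k$ and its bound |
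| $a,\ \varepsilon,\ \omega_h$ | Injection amplitude per leg, period, and $2\pi/\varepsilon$ |
| $d(\hat\theta,\theta)$ | Distance from $\hat\theta-\theta$ to $\pi\mathbb Z$ |
| $\mathbb S$ | Real symmetric $2\times2$ matrices |
| $I,\ \mathcal J,\ \mathrm j$ | Identity, rotation by $\pi/2$, imaginary unit |
| $\Vert\cdot\Vert$ | Rms value over one period |
| $\mathrm{Var}$ | Total variation |

## 1 Introduction

At low speed the back-emf of an IPMSM says little about the rotor position. Drives therefore inject a fast voltage and read the position from the current ripple. Second-order averaging has given this practice a rigorous basis [2, 3]. Yi, Vukosavić, Ortega, Stanković and Zhang [1] used it to obtain the accuracy $\mathcal O(\varepsilon^{1/2})$ for the classical filters and $\mathcal O(\varepsilon)$ for a new estimator. Later guarantees cover injection by the pulse-width modulation (PWM) itself [4] and flux observers assisted by injection [5].

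These results assume an ideal inverter. A real one loses, in each leg, a voltage that depends on the phase current and changes abruptly when that current crosses zero. On the 521 V, 5 kHz platform of [1], each microsecond of uncompensated dead time amounts to 2.6 V, while the test signal is 2 V. The experiments of [1] use offline calibration, and its conclusion lists sensitivity to dead time, with the need for self-commissioning, as an open issue.

The effect is well documented in the applications literature [6]. The remedies include compensation [7, 8] and joint identification of machine and inverter [9]. Pulse methods of INFORM type [10, 11] subtract two current slopes, which cancels the error if it is the same during both pulses. Nonsmooth averaging [12, 13] approximates the trajectories of a given system. To our knowledge, none of these works bounds the position error uniformly over unknown characteristics, or determines when such a bound is possible.

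We settle this question for the PWM-averaged inverter with bounded nondecreasing characteristics, under the assumptions of Section 2. The contributions are as follows.

- We show that a single tone, pulsating as in [1] or rotating, has a worst-case error floor at every fixed amplitude, whatever the signal processing.
- We give a calibration-free estimator with error $\mathcal O(\varepsilon^{2/3})$ modulo $\pi$ for every amplitude $a>V_d$. The bound holds through zero crossings and zero-current clamping.
- We prove that the threshold $V_d$ is exact. When fast current transients are allowed, the exponent $2/3$ is optimal among all open-loop injections of time scale $\varepsilon$ and all estimators.

The design starts from a classical fact: a nonlinear resistor contributes nothing to $\oint v^\top di$ along a closed current loop. This fact underlies power shaping [14], and reactive power has long been used to remove the resistance from speed estimators [15]. In a running drive the current loops do not close, and clamping may destroy the excitation. Our work consists in overcoming these two obstacles uniformly in the characteristic. Lemma 1 is a planar continuous-time analogue of the finite-length theorem for relaxed projections [16]. Lemma 4 borrows the adapted norm used by Dupuis and Ishii for the Skorokhod problem [17].

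Section 2 states the problem, and Section 3 gives the limitations of conventional injection. The new method is presented in Section 4 and shown to be optimal in Section 5. Section 6 concludes.

## 2 Model and Problem Formulation

Let $\mathbf c(\theta)=(\cos\theta,\sin\theta)^\top$, and let $e_k=\mathbf c(2\pi(k-1)/3)$, $k=1,2,3$, be the phase axes. For $z\in\mathbb R^2$ we always write $z_k:=e_k^\top z$. We have $\sum e_k=0$ and $\frac23\sum e_ke_k^\top=I$, and the matrices $e_ke_k^\top$ form a basis of $\mathbb S$. Leg voltages bounded by one produce the hexagon
$$\mathcal H:=\Big\{\tfrac23\textstyle\sum_k s_ke_k:\ |s_k|\le1\Big\},$$
whose vertices are $\pm\frac43e_k$.

The motor obeys
$$\dot\lambda=v^C+v^h-R_si-w,\qquad \lambda=L(\theta)i+\Phi\mathbf c(\theta),\tag{1}$$
where
$$L(\theta)=L_0I+L_1Q(\theta),\qquad Q(\theta)=\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix},$$
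with $L_0=\frac12(L_d+L_q)$ and $L_1=\frac12(L_d-L_q)$. The inverter error is
$$w=\tfrac23\sum_kw^ke_k,\qquad f_k(i_k^-)\le w^k\le f_k(i_k^+),\tag{2}$$
with measurable leg errors $w^k$. The one-sided limits allow clamping at a jump of $f_k$. Equations (1) and (2) hold almost everywhere, with $i$ absolutely continuous.

A trajectory on a finite or infinite interval starting at $t=0$ is *admissible* if the following hold.

**A1** The parameters $R_s,\Phi,L_d,L_q$ lie in a known compact set of positive values on which $L_d<L_q$.

**A2** Each $f_k:\mathbb R\to[-V_d,V_d]$ is nondecreasing, where $V_d>0$.

**A3** The signals $\dot\theta$ and $v^C$ are Lipschitz, and $|i|,|\dot\theta|,|\ddot\theta|,|v^C|,|\dot v^C|\le\ell$.

Assumption A2 covers the relay $V_d\,\mathrm{sign}(\cdot)$, its monotone smoothings, and unequal legs. Assumption A3 is of the type made in [1, Proposition 1]. We do not use the mechanical equation, since every such motion is produced by some bounded load torque.

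An *$(a,K,\varepsilon)$-injection* is a function $v^h:[0,\infty)\to a\mathcal H$ such that
$$\mathrm{Var}(v^h;[t,t+\varepsilon])\le K,\qquad \Big|\int_0^tv^h\Big|\le K\varepsilon\qquad\text{for all }t\geq 0.$$
This is what we mean by an open-loop injection of time scale $\varepsilon$. The signal $V_h\sin(\omega_ht)e_1$ of [1] has $a=\frac34V_h$.

**Problem Formulation.** Find an injection and a causal estimator $i\mapsto\hat\theta$ such that, after a short transient, $d(\hat\theta,\theta)\to0$ as $\varepsilon\to0$, uniformly over admissible trajectories. Determine the amplitudes for which this is possible, and the best rate.

The constants $c,C>0$, and those implied by $\mathcal O$, never depend on $\varepsilon$, on time, on the $f_k$ or on the trajectory.

It is convenient to use the fast time $\tau=t/\varepsilon$, with derivative denoted by a prime, and the variable $x(\tau)=i(\varepsilon\tau)/\varepsilon$. Then $x'=di/dt$, and (1) becomes
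$$L(\tau)x'=u(\tau)+v(\tau)-w(\tau),\tag{3}$$
where $v(\tau)=v^h(\varepsilon\tau)$ and $u=v^C-R_si-\dot\theta\,\partial_\theta\lambda$. By A3, $u$ is bounded. Hence $di/dt$ is bounded, and so $u$ is Lipschitz in $t$. Thus, for a fixed $C_0$,
$$C_0^{-1}I\le L\le C_0I,\qquad |u|\le C_0,\qquad |L'|+|u'|\le C_0\varepsilon.\tag{4}$$
The functions $f_k(\varepsilon\,\cdot)$ again satisfy A2, and in the fast time we denote them by $f_k$.

A *solution of (3)* will mean a solution for any symmetric $L$ and any $u$ obeying (4), any $v$ with values in $a\mathcal H$, and $w$ given by (2) with $x$ in place of $i$. Every solution has $|x'|\le C$.

## 3 Quantitative Limitations of Conventional Methods

Averaging treats the resistive terms as constant over one ripple. For a fixed smooth $f_k$ this becomes correct once the ripple is much narrower than the knee of the characteristic. If $f_k$ has a jump, or a knee comparable with the ripple, the inverter distorts the ripple at leading order. A bound that is uniform over A2 covers all of these regimes.

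The first limitation is the familiar zero-current clamping.

**Proposition 1.** *If $a\le V_d$, every injection with values in $a\mathcal H$ and every estimator have worst-case error $\pi/2$ at every time.*

*Proof.* Take $f_k=V_d\,\mathrm{sign}$, $i\equiv0$, $v^C\equiv0$ and $w=v^h$. This is admissible for every constant $\theta$, and the data do not depend on $\theta$. ∎

For a single tone, a larger amplitude does not remove the difficulty.

**Proposition 2.** *Fix the motor and $V\in\mathbb C^2\setminus\{0\}$, and let $v^h=\mathrm{Re}(Ve^{\mathrm j\omega_ht})$. There is $c>0$ such that, for all small $\varepsilon$, two admissible trajectories share $i$ and $v^C$ for all $t\ge0$, while their rotors rest at angles with $d(\theta_+,\theta_-)\ge c$. In each trajectory the legs have a common characteristic that is odd, continuous, and concave on $[0,\infty)$.*

The reason is that the legs work at different slopes of the characteristic. At one frequency, the resulting resistive imbalance imitates a rotation of the saliency.

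*Proof.* For $A\in\mathbb S$ and angles $\vartheta,h$, put
$$\bar L=L_0I+L_1\cos(2h)Q(\vartheta),\qquad \zeta=(\mathrm j\bar L+A)^{-1}V.$$
Since $\bar L\ge L_dI$, the inverse exists and $|\zeta|\le\zeta_0:=|V|/L_d$. The subscripts $d,q$ denote components along $\mathbf c(\vartheta)$ and $\mathcal J\mathbf c(\vartheta)$. Let $F(\vartheta)=\mathrm{Re}(\zeta_d\bar\zeta_q)$.

*Step 1: $F$ changes sign.* Take $h=0$ and $A=re_1e_1^\top$ with $r>0$ small. At $r=0$ we have $F=\mathrm{Re}(V_d\bar V_q)/(L_dL_q)$. This takes both signs, and continues to do so for small $r$, unless $V_q=\pm\mathrm jV_d$. In that remaining case
$$F(0)=\frac{\pm r|V_d|^2}{L_q(r^2+L_d^2)},\qquad F(\tfrac\pi2)=\frac{\mp r|V_d|^2}{L_d(r^2+L_q^2)},$$
so the sign changes again. (In this step $V_d$ is the $d$-component of $V$.)

Perturb $A$ slightly so that $A=\frac23\sum r_ke_ke_k^\top$ with distinct positive $r_k$, and so that $V$ is not an eigenvector of $A$. For every small $h$, the function $F$ still has a zero.

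*Step 2: $\zeta_d\zeta_q$ never vanishes.* Otherwise $V$ is a multiple of $\mathrm j\bar Ln+An$ for a real eigenvector $n$ of $\bar L$. If $V$ is not a multiple of a real vector, this is impossible for small $A$. If it is, then $n$ and $An$ are both parallel to $V$, which we excluded.

Hence at a zero of $F$ we have $\zeta_q=\mathrm j\varrho\,\zeta_d$ with $\varrho$ real. By compactness, $|\varrho|$ and $1/|\varrho|$ are bounded uniformly in small $h$.

*Step 3: two angles.* In the $dq$ frame,
$$L(\vartheta\pm h)=\bar L\pm L_1\sin2h\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \mathrm j\begin{bmatrix}0&1\\1&0\end{bmatrix}\zeta=\begin{bmatrix}-\varrho&0\\0&1/\varrho\end{bmatrix}\zeta.$$
Set $\theta_\pm=\vartheta\pm h$ and $A_\pm=A\mp L_1\sin(2h)\,\mathrm{diag}(-\varrho,1/\varrho)$. Then
$$(\mathrm jL(\theta_\pm)+A_\pm)\zeta=V.\tag{5}$$
Moreover $A_\pm=\frac23\sum r_k^\pm e_ke_k^\top$ with $r_k^\pm=r_k+\mathcal O(h)$.

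*Step 4: the characteristics.* Choose $\xi\in\mathbb R^2$ whose phase components are a permutation of $4\zeta_0(1,2,-3)$, with smaller $|\xi_k|$ for larger $r_k$. The intervals $[|\xi_k|-\zeta_0,|\xi_k|+\zeta_0]$ are disjoint and positive.

On $[0,\infty)$, let $\varphi$ be the minimum of five affine functions. The first passes through the origin with slope $2\max r_k$. The next three have slopes $r_k$ and are active on the respective intervals. The last is constant. Place the corners in $(0,14\zeta_0)$ and outside the intervals. Then $\sup\varphi=\mathcal O(|A|)$, which is below half of both the dead-time bound and $\ell$ if $r$ was chosen small.

Tilt the three middle pieces about the points $|\xi_k|$ to the slopes $r_k^\pm-R_s/\omega_h$. For a small fixed $h>0$ and all large $\omega_h$, the corners stay outside the intervals. Let $\varphi_\pm$ be the odd extensions of the results, and take $f_k=\varphi_\pm(\omega_h\,\cdot)$ and
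$$i=\omega_h^{-1}\big(\xi+\mathrm{Re}(\zeta e^{\mathrm j\omega_ht})\big).$$
Then $w=\bar w+\mathrm{Re}\big((A_\pm-R_sI/\omega_h)\zeta e^{\mathrm j\omega_ht}\big)$, with the same constant $\bar w$ for both signs. By (5), equation (1) holds at both angles with $v^C=\bar w+R_s\xi/\omega_h$. ∎

## 4 Proposed Estimation Method

### 4.1 New Design

A *pattern* is a 1-periodic function with values in $a\mathcal H$, zero mean, and bounded variation over a period. Fix a list of patterns $p_1,\dots,p_m$, with repetitions allowed, and let $N=\lceil\varepsilon^{-2/3}\rceil$.

A *block* consists of $N$ periods of one pattern, $v=p_j$. A *round* consists of the $m$ blocks in order and lasts $T=mN\varepsilon$. Rounds $r=0,1,\dots$ follow one another. The result is an $(a,K,\varepsilon)$-injection, with $K$ depending only on the list.

For each period $[n,n+1]$ compute
$$b_n=x(n+1)-x(n),\qquad q_n=\int_n^{n+1}v^\top x'\,d\tau,\qquad M_n=\int_n^{n+1}(x'-b_n)(x'-b_n)^\top d\tau.$$
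Here $q_n$ is a reactive power, and $M_n$ is the covariance of the current slope.

Write $\langle\cdot\rangle_{r,j}$ for the average over the periods $n$ of block $j$ in round $r$. Define $\mathbf q_r\in\mathbb R^m$ and linear maps $\mathcal A_r,\mathcal B_r:\mathbb S\to\mathbb R^m$ by
$$(\mathbf q_r)_j=\langle q_n\rangle_{r,j},\qquad(\mathcal A_rX)_j=\langle\mathrm{tr}(XM_n)\rangle_{r,j},\qquad(\mathcal B_rY)_j=\big\langle(\tfrac n{mN}-r)\,\mathrm{tr}(YM_n)\big\rangle_{r,j}.$$
Fix an integer lag $P$. At the end of round $r\ge P$, let $(\hat X,\hat Y)\in\mathbb S^2$ be the least-squares solution of
$$\mathbf q_r=\mathcal A_rX+\mathcal B_rY,\qquad \mathbf q_{r-P}=\mathcal A_{r-P}(X-PY)+\mathcal B_{r-P}Y.\tag{6}$$
During the next round, output
$$\hat L(t)=\hat X+(t/T-r)\hat Y,\qquad \hat\theta=\tfrac12\,\mathrm{atan2}\big(-2\hat L_{12},\ \hat L_{22}-\hat L_{11}\big).\tag{7}$$
The eigenvalues of $\hat L$ estimate $L_d$ and $L_q$. The algorithm does not use $v^C$, the $f_k$, or the values of the motor parameters.

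If the current is measured exactly, put $\delta=\varepsilon^{2/3}$. If it is sampled at the multiples of $\varepsilon/n_s$, with $n_s$ an integer and errors at most $\sigma$, apply the algorithm to the piecewise linear interpolant and put
$$\delta=\varepsilon^{2/3}+\frac1{n_s}+\frac{n_s\sigma}{\varepsilon}.$$

**Proposition 3.** *Assume A1–A3 and $a>V_d$.*

*(a) There are a list of piecewise constant patterns, a lag $P$, and constants $C,\delta_\star>0$ such that, if $\delta\le\delta_\star$, every admissible trajectory satisfies*
$$|\hat L(t)-L(\theta(t))|+d(\hat\theta(t),\theta(t))\le C\delta\qquad\text{for all }t\ge C\varepsilon^{1/3}.$$

*(b) Let $s$ be a 1-periodic scalar function with zero mean, bounded variation, $|s|\le1$ and $a\|s\|>2V_d$. Then the same conclusion holds for the three patterns $p_j=\frac43a\,s\,e_j$.*

The proof has two parts. First, the inverter error is nearly periodic in most periods, so it nearly drops out of the averaged reactive power. Second, suitable patterns make (6) well conditioned however the inverter deforms the ripple.

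### 4.2 A Regression Free of Dead Time

**Lemma 1.** *Let $L$ satisfy (4). Let $z$ be Lipschitz on $[\tau_0,\tau_1]$ with*
$$Lz'=g-\sum_k\alpha_ke_k,\qquad\alpha_kz_k\ge0\quad\text{a.e.},$$
*for some scalar functions $\alpha_k$. Then, with $C$ depending only on $C_0$,*
$$\int_{\tau_0}^{\tau_1}|z'|\le C|z(\tau_0)|+C\int_{\tau_0}^{\tau_1}(|g|+\varepsilon|z|).$$

*Proof.* Put $\rho=(z^\top Lz)^{1/2}$ and $\gamma=|g|+\varepsilon|z|$. Fix $\kappa>0$ so small that, for $z\ne0$, at most one index satisfies $|z_k|\le\kappa\rho$. Call that index exceptional. Define
$$W=K_1\rho+\sum_k\min\{|z_k|,\kappa\rho\}.$$
We use repeatedly that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. In particular, $W'=0$ and $z'=0$ almost everywhere on $\{z=0\}$.

Where $z\ne0$, let $\bar\alpha$ be the sum of $|\alpha_l|$ over the non-exceptional indices. Then
$$\rho'\le C\gamma-\rho^{-1}\sum_l\alpha_lz_l\le C\gamma-\kappa\bar\alpha.$$
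If no index is exceptional, $W=(K_1+3\kappa)\rho$. If $k$ is exceptional, $W=(K_1+2\kappa)\rho+|z_k|$, and
$$z_k'=-\alpha_k\,e_k^\top L^{-1}e_k+\mathcal O(\gamma+\bar\alpha).$$
This gives $|z_k|'\le-c|\alpha_k|+C(\gamma+\bar\alpha)$. For $z_k\ne0$ it follows from the sign of $\alpha_k$. For $z_k=0$ it follows from $z_k'=|z_k|'=0$.

For $K_1$ large, both cases yield $W'\le C\gamma-c\sum_l|\alpha_l|$. Hence $W'\le C\gamma-c|z'|$, with new constants. Integrate and use $0\le W\le C|z|$. ∎

Apply the lemma to $z(\tau)=x(\tau+h)-x(\tau)$, where $x$ solves (3) and $0<h\le1$. Here $\alpha_k=\frac23(w^k(\tau+h)-w^k(\tau))$ has the required sign by monotonicity. Also $|z|\le Ch$ and $g=v(\tau+h)-v(\tau)+\mathcal O(\varepsilon h)$.

If $v$ is 1-periodic on $[n_0,n_1]$, the choice $h=1$ gives
$$\int_{n_0}^{n_1-1}|x'(\tau+1)-x'(\tau)|\,d\tau\le C\big(1+\varepsilon(n_1-n_0)\big).\tag{8}$$
On an open interval $\mathcal I$ of length at most one, divide by $h$ and let $h\to0$. A representative of $x'$ then satisfies
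$$\mathrm{Var}(x';\mathcal I)\le C\big(1+\mathrm{Var}(v;\mathcal I)\big).\tag{9}$$
Inequality (8) takes the place of the averaging theorem. It limits the total change in the shape of the ripple without any regularity of the $f_k$.

**Lemma 2.** *In every block, $\ \sum_n|q_n-\mathrm{tr}(L(n)M_n)|\le C(1+\varepsilon N)$.*

*Proof.* Multiply (3) by $(x'-b_n)^\top$ and integrate over a period. Since $x'-b_n$ and $v$ have zero mean, (4) gives
$$q_n-\mathrm{tr}(L(n)M_n)=E_n+\mathcal O(\varepsilon),\qquad E_n:=\int_n^{n+1}w^\top(x'-b_n)\,d\tau.$$
By (2), $w$ is a subgradient at $x$ of the convex Lipschitz function
$$D(x)=\tfrac23\sum_k\int_0^{x_k}f_k.$$
For almost every $\tau$, the function $D(x(\cdot))-w(\tau)^\top x(\cdot)$ is differentiable and minimal at $\tau$. Therefore $D(x)'=w^\top x'$ almost everywhere.

Let $z$, $\Delta w$ and $G$ be the increments of $x$, $w$ and $D(x)$ from $\tau$ to $\tau+1$. Then $z(n)=b_n$ and $G(n)=\int_n^{n+1}w^\top x'$, so
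$$E_n=\int_n^{n+1}\Big\{[G(n)-G]+[G-w^\top z]+w^\top[z-z(n)]\Big\}\,d\tau.$$
The chain rule and convexity give, respectively,
$$G'=\Delta w^\top x'(\tau+1)+w^\top z',\qquad 0\le G-w^\top z\le\Delta w^\top z.$$
Unless $n$ is the last period of the block, (3) also gives $|\Delta w|\le C(|z'|+\varepsilon)$. Hence
$$|E_n|\le C\int_n^{n+1}(|z'|+\varepsilon).$$
Sum these bounds using (8). The last period contributes $\mathcal O(1)$ directly from the definition of $E_n$. ∎

### 4.3 Excitation

Call a list of patterns *exciting* if there is $c_0>0$ such that, whenever $\varepsilon N$ is small enough,
$$|\mathcal A_rX|\ge c_0|X|\qquad\text{for all }X\in\mathbb S,\tag{10}$$
in every round of every solution of (3).

**Lemma 3.** *The list in Proposition 3(b) is exciting.*

*Proof.* On a period of block $j$, let $\tilde w$ be $w$ minus its mean, and let $\psi=v-\tilde w$. By (3) and (4),
$$\Psi_n:=\int_n^{n+1}\psi\psi^\top=L(n)M_nL(n)+\mathcal O(\varepsilon).\tag{11}$$
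Denote components along $e_j$ and $\mathcal Je_j$ by $\parallel$ and $\perp$. By the Cauchy–Schwarz inequality,
$$\|\tilde w_\parallel\|+\sqrt3\|\tilde w_\perp\|\le2\|\tilde w\|\le\tfrac83V_d.$$
Hence
$$\|\psi_\parallel\|-\sqrt3\|\psi_\perp\|\ge\gamma_0:=\tfrac43(a\|s\|-2V_d)>0.$$
For $\{j,k,l\}=\{1,2,3\}$ it follows that
$$e_k^\top\Psi_ne_l=\tfrac14\big(\|\psi_\parallel\|^2-3\|\psi_\perp\|^2\big)\ge\gamma_0^2/4.$$

Let $\Psi^j=\langle\Psi_n\rangle_{r,j}$, which is positive semidefinite. Define a $3\times3$ matrix by $\Gamma_{jk}=e_l^\top\Psi^je_{l'}$, where $\{k,l,l'\}=\{1,2,3\}$. Then $\Gamma_{jj}\ge\gamma_0^2/4$. For $k\ne j$, with $l$ the third index,
$$\Gamma_{jk}+\Gamma_{jj}=e_l^\top\Psi^j(e_j+e_k)=-e_l^\top\Psi^je_l\le0.$$
After dividing row $j$ by $\Gamma_{jj}$, the diagonal entries equal $1$ and all others are at most $-1$. Each of the five non-identity permutations then contributes at most $-1$ to the determinant. Thus $|\det\Gamma|\ge4(\gamma_0^2/4)^3$.

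The bounded matrices $\Psi^1,\Psi^2,\Psi^3$ are therefore a uniformly well-conditioned basis of $\mathbb S$. Since $L$ varies by $\mathcal O(\varepsilon N)$ in a round, (11) gives (10). ∎

Near the threshold $V_d$, the inverter may cancel almost all of the injection. We then use a *sweep* that forces the currents away from the steep parts of the characteristics at some instant, and add a small fast probe. The next lemma shows that the probe does not displace the currents, even over many periods.

**Lemma 4.** *Let $x,x^0$ solve (3) with the same $L,u,f_k$ and with inputs $v,v^0$, on an interval $[\tau_0,\tau_1]$ of length at most $1/\varepsilon$. Suppose that $x(\tau_0)=x^0(\tau_0)$ and that $S(\tau)=\int_{\tau_0}^\tau(v-v^0)$ satisfies $|S|\le\eta$, where $\eta>0$. Then $|x-x^0|\le C\eta$, with $C$ depending only on $C_0$.*

*Proof.* Put $y=x-x^0-L^{-1}S$. Then $Ly'=g-\sum\alpha_ke_k$ with $|g|\le C\varepsilon\eta$. By monotonicity, $\alpha_ky_k\ge0$ whenever $|y_k|>C_0\eta$.

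Let $\rho=(y^\top Ly)^{1/2}$. Let $\mathcal N$ be the set of the six vectors $n$ that are orthogonal to some $e_k$ and satisfy $n^\top Ln=1$. Define
$$U=\max\Big\{(1-\kappa)\rho,\ \max_{n\in\mathcal N}n^\top Ly\Big\},$$
so that $(1-\kappa)\rho\le U\le\rho$. For a small fixed $\kappa>0$, there is $c>0$ with the following two properties.

- If $U=n^\top Ly$ with $n\perp e_k$, then $y/\rho$ is close to $n$. So for $l\ne k$, the component $y_l$ has the sign of $n_l$, and $|y_l|\ge c\rho$.
- If $U=(1-\kappa)\rho$, then $y/\rho$ stays away from $\mathcal N$. So $|y_l|\ge c\rho$ for all $l$.

Suppose $U>C_1\eta$, with $C_1$ large. In the first case $\sum_l\alpha_ln_l\ge0$, because $n_k=0$. In the second case $\sum_l\alpha_ly_l\ge0$. The derivatives of $L$ and $n$ are $\mathcal O(\varepsilon)$. Hence $U'\le C\varepsilon U$ almost everywhere on $\{U>C_1\eta\}$. Since $U(\tau_0)=0$, we get $U\le C_1e^C\eta$. ∎

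**Lemma 5.** *Let $V_d<a_1\le a$ and $\eta>0$. There are an integer $\nu$ and a piecewise constant pattern $p_0$, with values in $a_1\mathcal H$, that have the following property.*

*Consider any family of solutions of (3) on $[0,1]$ with $v=p_0$ and $\varepsilon\le1/\nu$. Suppose that any two members have $L$ and $u$ within $1/\nu$ uniformly, and $x'$ within $1/\nu$ in $L^1$. Then there is one $\tau_\star\in(0,1)$ such that every member satisfies*
$$f_k\big(x_k(\tau_\star)+1/\nu\big)-f_k\big(x_k(\tau_\star)-1/\nu\big)\le\eta,\qquad k=1,2,3.\tag{12}$$

*Proof.* Let $\mathcal V\subset a_1\mathcal H$ consist of the six vertices $\pm\frac43a_1e_k$ and the vertices of a regular octagon of radius $a_1$ centred at the origin. For some $c>0$, no line passes within $c$ of three vertices of the octagon. So, given any three lines, some point of $\mathcal V$ is at distance at least $c$ from all of them.

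Choose a measurable $p_\infty:[0,1]\to\mathcal V$ with $p_\infty(\tau+\frac12)=-p_\infty(\tau)$, taking each value on a set of positive measure in every interval. To construct it, place pairwise disjoint nowhere dense compact sets of positive measure, one for each value, in every rational subinterval of $[0,\frac12]$. Let $p^\nu\to p_\infty$ in $L^1$, where the $p^\nu$ are $\mathcal V$-valued step functions with the same antisymmetry. These have zero mean. Suppose that for every $\nu$ the choice $p_0=p^\nu$ fails for some family.

*Step 1: a limit solution.* Translating the characteristics, assume that $x(0)=0$ for all members. Pick one member of each family. Along a subsequence:

- $L^\nu$ and $u^\nu$ converge uniformly to constants $L$ and $u$;
- $x^\nu\to x$ uniformly;
- $f_k^\nu\to f_k$ pointwise, by Helly's theorem;
- the leg errors converge weak-$*$ to functions $w^k$.

Then $Lx'=u+p_\infty-w$. For every $h>0$, the leg errors eventually lie between $f_k^\nu(x_k-h)$ and $f_k^\nu(x_k+h)$. Letting $\nu\to\infty$ and then $h\to0$ shows that the limit satisfies (2).

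*Step 2: all three $x_k'$ are nonzero on a set of positive measure.* Fix a small $\eta_0>0$. Let $Z_k$ be the finite set of points where $f_k$ jumps by at least $\eta_0$. Near any time at which $x_k\notin Z_k$, the function $w^k$ stays in an interval of length $\eta_0$.

The path $x$ is not constant. Otherwise $u+\mathcal V\subset V_d\mathcal H$, although $\mathcal V$ has the larger diameter. Only finitely many points $y\in\mathbb R^2$ have $y_l\in Z_l$ for two indices. Hence there are an index $k$ and a time interval on which, for both $l\ne k$, the function $w^l$ stays in an interval of length $\eta_0$.

If $x_k$ were constant there, then $e_k^\top L^{-1}(u+p_\infty-w)=0$ almost everywhere on that interval. Comparing times at which $p_\infty=\pm\frac43a_1e_k$ would give
$$\big(\tfrac83a_1-\tfrac43V_d\big)\,e_k^\top L^{-1}e_k\le C\eta_0,$$
which is false for small $\eta_0$. So $x_k$ takes a value outside $Z_k$ there.

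On a subinterval we therefore have $x'=L^{-1}(p_\infty-y^0)+\mathcal O(\eta_0)$ for a constant $y^0$. Some value of $p_\infty$ is at distance at least $c$ from the three lines $\{y:e_l^\top L^{-1}(y-y^0)=0\}$. Where this value is taken, all $x_l'$ are nonzero, provided $\eta_0$ is small.

*Step 3: contradiction.* Choose a Lebesgue point $\tau_\star\in(0,1)$ of $w$ at which all $x_k'$ exist and are nonzero. From each family of the subsequence, pick a member that violates (12) at $\tau_\star$, and pass to a limit as in Step 1.

The new limit has the same $L,u,x$, and hence the same vector $w$. Its characteristics $\tilde f_l$ and leg errors $\tilde w^l$ may differ. Some $\tilde f_k$ jumps by at least $\eta$ at $x_k(\tau_\star)$.

Let $\Delta$ denote the increment from $\tau_\star-h$ to $\tau_\star+h$. For small $h$, the values $x_k(\tau_\star\pm h)$ lie on opposite sides of the jump. By monotonicity, for almost every small $h>0$,
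$$\Delta w^\top\Delta x=\tfrac23\sum_l\Delta\tilde w^l\,\Delta x_l\ge\tfrac23\eta\,|\Delta x_k|.$$
Since $x_k'(\tau_\star)\ne0$ and $|\Delta x|\le Ch$, the quantity $|\Delta w|$ is bounded away from zero. This is impossible at a Lebesgue point. ∎

**Lemma 6.** *For every $a>V_d$ there is an exciting list of piecewise constant patterns.*

*Proof.* Put $a_1=\frac12(a+V_d)$ and $\beta=a-a_1$. For a small $\eta$, take $p_0$ and $\nu$ from Lemma 5. Divide the period into $n_c$ equal cells, so short that every solution of (3) moves by at most $1/(2\nu)$ in a cell.

For each cell $\mathcal C$ and each $k$, let $p_{\mathcal C,k}$ be $p_0$ plus a square wave $\pm\beta e_k$ that makes $\Omega$ full cycles in $\mathcal C$ and vanishes elsewhere. This is a pattern, since $e_k\in\mathcal H$. A *group* consists of $p_0$ and all the $p_{\mathcal C,k}$. The list consists of $n_g$ copies of the group.

Consider a round, with $\varepsilon mN\le1$. Let $x^0$ solve (3) with the same $L,u,f_k$ and initial value as $x$, but with input $p_0$ throughout. It exists because the right-hand side of this differential inclusion is bounded, measurable in $\tau$, and upper semicontinuous in $x$ with compact convex values [18]. By Lemma 4,
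$$y:=x-x^0=\mathcal O(1/\Omega)\quad\text{on the whole round.}$$

Apply (8) to $x^0$. In some group, the profiles $(x^0)'(n+\cdot)$ differ from each other by $\mathcal O(1/n_g)$ in $L^1(0,1)$. So do the matrices $M_n^0$ computed from $x^0$. For $n_g$ large and $\varepsilon mN$ small, Lemma 5 applies to the periods of $x^0$ in this group. Let $\mathcal C$ be a cell containing the resulting $\tau_\star$.

Take a period of this group with pattern $p_0$ or $p_{\mathcal C,k}$. By (9), $(x^0)'$ has variation bounded independently of $\Omega$. The same holds for $x'$ on the intervals where no probe acts. Integration by parts shows that $\int(x^0)'y'^\top$ over the period, and $\int y'y'^\top$ over those intervals, are $\mathcal O(1/\Omega)$. Since $M_n=\int x'x'^\top-b_nb_n^\top$,
$$M_n-M_n^0=\mathcal O(1/\Omega)+\begin{cases}0&\text{for }p_0,\\ \int_{n+\mathcal C}y'y'^\top&\text{for }p_{\mathcal C,k}.\end{cases}$$

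For large $\Omega$, both $x$ and $x^0$ stay at distance less than $1/\nu$ from $x^0(n+\tau_\star)$ on $n+\mathcal C$. By (12), their leg errors differ there by at most $\eta$. Hence $Ly'=\pm\beta e_k+\mathcal O(\eta)$ on the probed cell.

Let $\bar M_0$ and $\bar M_{\mathcal C,k}$ be the block averages of $M_n$ in this group, and freeze $L$ at the start of the round. We obtain
$$\bar M_{\mathcal C,k}-\bar M_0=\frac1{n_c}\Big[\beta^2L^{-1}e_ke_k^\top L^{-1}+\mathcal O(\eta)\Big]+\mathcal O\Big(\frac1\Omega+\frac1{n_g}+\varepsilon mN\Big).$$
The constant in $\mathcal O(\eta)$ does not depend on $p_0$. The constant in the last term does not depend on $\Omega$ or $n_g$.

Choose $\eta$ small, then $\Omega$ and $n_g$ large, and then $\varepsilon N$ small. The three differences form a uniformly well-conditioned basis of $\mathbb S$. Their inner products with $X$ are differences of entries of $\mathcal A_rX$, which proves (10). ∎

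### 4.4 Proof of Proposition 3

Take the exciting list of Lemma 6 for (a), or of Lemma 3 for (b). Suppose first that the measurements are exact.

Let $X$ and $Y$ be the values of $L(\theta)$ and $T\frac d{dt}L(\theta)$ at $t=rT$. By A3 and $T=\mathcal O(\varepsilon^{1/3})$,
$$L(\theta(t))=X+(t/T-r)Y+\mathcal O(\varepsilon^{2/3})\qquad\text{on }[(r-P)T,(r+2)T].\tag{13}$$
Together with Lemma 2, this shows that $(X,Y)$ satisfies (6) up to
$$\mathcal O(1/N+\varepsilon+\varepsilon^{2/3})=\mathcal O(\varepsilon^{2/3}).$$

The maps $\mathcal B_r$ are bounded by a constant $C_2$ independent of $P$. Fix $P\ge8C_2/c_0$. For arbitrary $X,Y\in\mathbb S$, the norms of the two right-hand sides of (6) add up to at least
$$c_0\big(|X|+|X-PY|\big)-2C_2|Y|\ \ge\ \tfrac{c_0}4\big(|X|+P|Y|\big).$$
The least-squares problem is thus uniformly well conditioned, and $(\hat X,\hat Y)$ is within $\mathcal O(\varepsilon^{2/3})$ of the true pair. Now (13) gives the bound on $\hat L$ for $t\ge(P+1)T$. The bound on $\hat\theta$ follows from (7), because $L_q-L_d$ is bounded away from zero.

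With sampled data, (9) shows that the slope of the interpolant differs from $x'$ by $\mathcal O(1/n_s+n_s\sigma/\varepsilon)$ in $L^1$ on each period. This slope is bounded when $\delta\le1$. All coefficients of (6) therefore change by $\mathcal O(\delta)$. For small $\delta$ the conditioning is preserved, and the error is $\mathcal O(\delta)$. ∎

**Corollary 1.** *Suppose the rotor is at rest, the measurements are exact, and the patterns are those of Proposition 3(b), with $N\ge1/\varepsilon$. For small $\varepsilon$, the least-squares solution of $\mathcal A_rX=\mathbf q_r$ gives $L(\theta)$, and $\theta$ modulo $\pi$, with error $\mathcal O(\varepsilon)$.*

*Proof.* Since $L$ is constant, the proof of Lemma 3 needs only $\varepsilon$ small. Lemma 2 gives the residual $\mathcal O(1/N+\varepsilon)$. ∎

**R1** Nothing is assumed about how $v^C$ is generated. Proposition 3 also applies when $v^C$ depends on $\hat\theta$, for as long as A3 holds. Stability of such a loop is not claimed.

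**R2** The ripple keeps its usual order. By Lemma 4 with $v^0=0$, the injection changes the current by $\mathcal O(\varepsilon)$ over a unit time interval, for given $L$ and $u$.

### 4.5 Parameter Tuning

**D1** The block length balances the residual dead-time error $1/N$ against the extrapolation error $(\varepsilon N)^2$.

**D2** As in [1], a higher frequency amplifies the measurement noise, here through the term $n_s\sigma/\varepsilon$.

**D3** The explicit scheme of Proposition 3(b) needs $a>2V_d$ for square waves and $a>2\sqrt2V_d$ for sinusoids, whatever the saliency ratio. The patterns that reach $V_d$ come from a compactness argument and may switch many times per period. They locate the threshold, while the three-axis scheme is the one meant for implementation.

### 4.6 Model with Magnetic Saturation

Let $\lambda=\Lambda(i,\theta)$ be of class $C^2$ and periodic in $\theta$, with $\partial_i\Lambda$ symmetric and positive definite for $|i|\le\ell$. Then (3) and (4) hold with $L=\partial_i\Lambda$, so Lemmas 1–6 apply unchanged.

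Take exact measurements and $N=\lceil\varepsilon^{-1/2}\rceil$. The least-squares solution of $\mathcal A_rX=\mathbf q_r$ then estimates the incremental inductance during the next round with error $\mathcal O(1/N+\varepsilon N)=\mathcal O(\varepsilon^{1/2})$, for every $a>V_d$. Passing from this matrix to $\theta$ requires a saturation model, as in [3]. We do not claim that this rate is optimal.

## 5 Optimality of the New Estimator

With an ideal inverter, the accuracy obtained in [1] is $\mathcal O(\varepsilon)$. The loss in Proposition 3 cannot be avoided, even by an estimator that knows $v^C$ and all motor parameters.

**Proposition 4.** *Fix the motor, $V_d$ and $a$. There is $\ell_\star$ such that, for all $\ell\ge\ell_\star$ and $K>0$, there are $c,\varepsilon_\star>0$ with the following property. For every $(a,K,\varepsilon)$-injection with $\varepsilon\le\varepsilon_\star$ and every $t_1\ge2$, two admissible trajectories on $[0,t_1]$ share $i$ and $v^C$, while*
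$$d\big(\theta(t_1),\tilde\theta(t_1)\big)\ge c\,\varepsilon^{2/3}.$$
*In each trajectory the legs have a common odd characteristic.*

During a fast transient each current level is visited only once. A staircase in the characteristic can then imitate the effect of a small rotation on the ripple, until its total height $V_d$ is used up.

*Proof.* Put $T_0=\varepsilon^{1/3}\le\frac12$ and $t_0=t_1-T_0$. Let $\xi$ have phase components $(1,2,-3)$, with signs $\varsigma_k$. Set $\bar\imath=\chi(t)\xi$, where $\chi(0)=10B$ and $B$ is a large constant. The derivative $\dot\chi$ is zero until $t_0-1$, rises linearly to $B$ at $t_0$, and then stays constant. Thus $10B\le\chi\le11B$.

Define $\mu=0$ up to $t_0$, and afterwards
$$\mu(t)=\frac{\varepsilon}{6KT_0}\mathrm{Var}(v^h;[t_0,t])+\frac{t-t_0}{6T_0}\ \le\ \frac12.\tag{14}$$
Prescribe the leg errors $w^k(t)=\varsigma_k\frac{V_d}3\big(k-1+\mu(t)\big)$.

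*First trajectory.* Take $\theta\equiv0$ and
$$v^C=L(0)\dot{\bar\imath}+R_s\bar\imath+w(0).$$
Let $i$ solve the linear equation (1) with $i(0)=\bar\imath(0)$. The difference $\tilde\imath=i-\bar\imath$ obeys
$$L(0)\dot{\tilde\imath}=v^h-R_s\tilde\imath-\big(w-w(0)\big).$$
This system is stable and $|\int_0^tv^h|\le K\varepsilon$. Hence $\tilde\imath=\mathcal O(K\varepsilon+T_0)$. For small $\varepsilon$, the derivative $\dot{\tilde\imath}$ is bounded independently of $B$ and $K$.

For $B$ large and $\varepsilon$ small, it follows that:

- each $|i_k|$ is strictly increasing on $[t_0-\frac12,t_1]$;
- $|i_k(t)|\le|i_k(t_0)|$ for $t\le t_0$;
- the ranges of $|i_1|,|i_2|,|i_3|$ are positive, disjoint and in increasing order.

The points $(|i_k(t)|,\varsigma_kw^k(t))$, over all $k$ and $t$, therefore lie on the graph of one nondecreasing function with values in $[0,V_d]$. An odd nondecreasing extension gives the characteristic. Assumption A3 holds with some $\ell_\star\ge1$ independent of $K$.

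*Second trajectory.* Keep $i$ and $v^C$. Let $\tilde\theta=\frac\kappa2(t-t_0)_+^2$ with $0<\kappa\le1$. Equation (1) holds with the leg errors $\tilde w^k=w^k-g_k$, where
$$g=\big(L(\tilde\theta)-L(0)\big)\frac{di}{dt}+\dot{\tilde\theta}\,\partial_\theta\lambda(i,\tilde\theta).$$
Here $di/dt$ is defined at every time by the equation of the first trajectory. Note that $g=0$ up to $t_0$.

Let $\Delta$ denote the increment over any subinterval $\mathcal I$ of $[t_0,t_1]$. Then
$$|\Delta g|\le C\kappa\Big(T_0^2\Big|\Delta\frac{di}{dt}\Big|+\Delta t\Big),\qquad\Big|\Delta\frac{di}{dt}\Big|\le C\big(\mathrm{Var}(v^h;\mathcal I)+\Delta\mu+\Delta t\big).$$
By (14), $\mathrm{Var}(v^h;\mathcal I)\le6KT_0\Delta\mu/\varepsilon$ and $\Delta t\le6T_0\Delta\mu$. Since $T_0^3=\varepsilon$,
$$|\Delta g|\le C(K+1)\kappa\,\Delta\mu.$$
Choose $\kappa$, independent of $\varepsilon$, so that the right-hand side is at most $\frac{V_d}3\Delta\mu$.

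Then $\varsigma_k\tilde w^k$ is constant up to $t_0$, nondecreasing in time, and stays in $\frac{V_d}3[k-1,k]$. As before, it comes from a common odd characteristic satisfying A2. Finally, $\tilde\theta(t_1)-\theta(t_1)=\frac\kappa2\varepsilon^{2/3}$. ∎

To collect the results, define the minimax error for exact measurements,
$$\mathcal E(\varepsilon)=\inf\ \sup\ d\big(\hat\theta(t),\theta(t)\big).$$
The infimum is over $(a,K,\varepsilon)$-injections and causal estimators using $i$ and $v^C$. The supremum is over admissible trajectories and times $t\ge2$.

**Theorem.** *If $a\le V_d$, then $\mathcal E(\varepsilon)=\pi/2$ for every $\varepsilon$. If $a>V_d$, $\ell\ge\ell_\star$, and $K$ is large enough in terms of $a$ and the bounds in A1–A3, then for all small $\varepsilon$*
$$c\,\varepsilon^{2/3}\le\mathcal E(\varepsilon)\le C\,\varepsilon^{2/3}.$$

*Proof.* The first claim is Proposition 1, and the upper bound is Proposition 3. Any estimator returns the same value on the two trajectories of Proposition 4. On one of them its error is at least half their distance. ∎

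## 6 Conclusion

For the unsaturated IPMSM under A1–A3, signal injection can recover the position modulo $\pi$, uniformly over unknown monotone dead-time characteristics, exactly when its amplitude per leg exceeds the dead-time bound. A single sinusoid never suffices. A reactive-power regression over several patterns does, and it also returns the inductances. Its accuracy $\varepsilon^{2/3}$ is optimal among open-loop injections of time scale $\varepsilon$ when fast current transients are allowed.

The results are theoretical and have not been tested on a drive. The following questions remain open.

- The lower bound uses staircase characteristics. A better rate may hold for characteristics that are odd and concave for positive currents.
- It would be useful to find simple explicit patterns for $V_d<a\le2V_d$.
- Eddy currents, unknown delays and switching-level effects lie outside the model (1)–(2). The first two mix active and reactive power, so they call for a different regression.
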